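\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\pd}{\operatorname{PD}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf e}
\newcommand{\step}[1]{\par\smallskip\textit{#1}}

\title{The metric entropy of \v Cech persistence diagrams\\ and of their Fr\'echet means}
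\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the metric entropy of two sets in the Wasserstein distance $W_r$, $r>d$: the \v Cech persistence diagrams of subsets of $[0,1]^d$ in a fixed positive degree, and all Fr\'echet means of distributions of such diagrams. The first has entropy of exact order $\eps^{-\zeta}$ with $1/\zeta=1/2+1/d-1/r$. The second obeys the same law with $d$ replaced by the fractional dimension $d+(r-d)/(r-1)$. So averaging strictly increases the complexity, but both exponents stay below the critical value $2$ in every dimension. As a consequence, the empirical Fr\'echet variance of weakly dependent diagrams has a $\sqrt m$-limit law, with no condition on the number of points and no uniqueness of the mean. We obtain a self-normalized two-sample test for relevant differences in the same generality.
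\end{abstract}

\noindent\textit{MSC2020:} Primary 62R40, 41A46; secondary 55N31, 60F17, 62G10.\\
\textit{Keywords:} covering numbers, Fr\'echet means, $L^p$-$m$-approximable data, persistence diagrams, relevant differences.

\bigskip

We study the size of the set in which a Fr\'echet mean of \v Cech persistence diagrams can lie. The question comes from the two-sample test of Krebs and Rademacher \cite{KR}, which compares Fr\'echet variances
\[
 \inf_V\ \E[W_r^2(\pd(\cX),V)]
\]
of random point clouds $\cX\subseteq\R^d$. Their Assumption 1.1(4) postulates that the estimated mean can be replaced by the true one inside the partial sums of the squared distances. Such a statement is normally derived from a bound on covering numbers. However, the infimum runs over all diagrams, and no ball in that space is totally bounded. The data lie in the much smaller set $\cK$ of diagrams which come from subsets of $[0,1]^d$, but a mean need not lie in $\cK$. We therefore ask for the metric entropy of $\cK$ and of the set $\cM$ of all Fr\'echet means of laws on $\cK$. In particular, we ask whether it grows more slowly than $\eps^{-2}$, the rate at which the entropy integral diverges.

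Mileyko et al.\ \cite{MMH} characterize the totally bounded sets of diagrams and prove that Fr\'echet means exist. Convergence of sample means has been studied for finitely supported laws by Turner et al.\ \cite{TMMH} and under a flatness condition by Cao and Monod \cite{CM}. Divol and Lacombe \cite{DL} obtain rates for the expected diagram, which is a linear object. In general metric spaces, Dubey and M\"uller \cite{DM} and Jiang et al.\ \cite{JZS} prove limit theorems for the Fr\'echet variance, assuming a unique mean and regularity of the space. For the entropy of Wasserstein spaces of probability measures we refer to Kloeckner \cite{Kl} and Im and Jeon \cite{IJ}; over a planar square the exponent is exactly $2$. We know of no earlier determination of the entropy of $\cK$ or $\cM$.

We find both entropies up to constant factors, for all $d\ge2$ and $r>d$. The upper bounds rest on two estimates for the number of bars of given position and length, one for diagrams and one for their means. The lower bounds come from point sets whose diagrams can be prescribed and whose means can be computed. We then return to the testing problem. In a bounded domain, and under a polynomial decay of the dependence, the assumptions in \cite{KR} on the estimated mean and on the number of features can be dropped.

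Throughout, $d\ge2$, the degree $k\in\{1,\dots,d-1\}$ and $r\in(d,\infty)$ are fixed, and homology is taken over a field. We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $d$, $r$ and constants fixed beforehand, and $x\asymp y$ if $x\lesssim y\lesssim x$. The Euclidean norm is $|\cdot|$, and $d_A$ is the Euclidean distance to a set $A$. The least number of $W_r$-balls of radius $\eps$ covering a set $\cS$ is $\cN(\eps,\cS)$.

Section~\ref{S:results} states the entropy theorem and its statistical consequences. Section~\ref{S:background} presents the counting estimates and derives the upper bounds from them. The remaining proofs are in Section~\ref{S:details}.

\section{Entropy and tests for persistence diagrams}\label{S:results}

A \emph{bar} is a point $u=(u_1,u_2)$ with $0\le u_1<u_2$. Its centre and half-length are
\[
 c(u)=(u_1+u_2)/2,\qquad p(u)=(u_2-u_1)/2\le c(u).
\]
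In these coordinates $\|u-v\|_\infty=|c(u)-c(v)|+|p(u)-p(v)|$, and $p(u)$ is the distance to the diagonal. A diagram is a countable multiset of bars. As usual, $W_r^r(U,V)$ is the least total cost of a partial matching, where a pair costs $\|u-v\|_\infty^r$ and a bar left to the diagonal costs $p(u)^r$. The diagrams with $W_r(U,\emptyset)<\infty$ form a complete metric space $\cD_r$ \cite{MMH}. Optimal matchings exist by a diagonal argument and Fatou's lemma.

For a nonempty compact $A\subseteq[0,1]^d$, let $\pd(A)$ be the diagram in degree $k$ of the sublevel sets of $d_A$. For finite $A$ this is the diagram of the \v Cech filtration. For each $\varrho\in(0,1-d/r)$,
\begin{equation}\label{E:holder}
 W_r(\pd(A),\pd(A'))\le C_\varrho\, d_H(A,A')^{\varrho},
\end{equation}
where $d_H$ is the Hausdorff distance. This is shown in \cite{CEHM,KFH} for finite sets and extends to compact sets by approximation. Hence
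\[
 \cK=\{\pd(A): A\subseteq[0,1]^d\text{ nonempty and compact}\}
\]
is compact, and the diagrams of finite point clouds are dense in it.

For a Borel probability measure $\rho$ on $\cK$, put $F_\rho(V)=\int W_r^2(X,V)\,\rho(\mathrm dX)$. The minimizers of $F_\rho$ over all of $\cD_r$ form the set $\mu(\rho)$ of \emph{Fr\'echet means}. It is nonempty because $\rho$ has compact support \cite{MMH}. The minimal value is the \emph{Fr\'echet variance}. Our second object is
\[
 \cM=\bigcup_\rho\mu(\rho)\supseteq\cK .
\]

\subsection{The size of the set of Fr\'echet means}

Define
\[
 \zeta(e)=\Big(\frac12+\frac1e-\frac1r\Big)^{-1},\qquad d_*=d+\frac{r-d}{r-1},\qquad \zeta_*=\zeta(d_*).
\]
Since $r>d\ge2$, we have $d<d_*<\min\{d+1,r\}$, and so $1<\zeta(d)<\zeta_*<2$.

\begin{theorem}\label{T:entropy}
The set $\cM$ is compact, and for all sufficiently small $\eps>0$,
\[
 \log\cN(\eps,\cK)\asymp\eps^{-\zeta(d)}\qquad\text{and}\qquad\log\cN(\eps,\cM)\asymp\eps^{-\zeta(d_*)} .
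\]
\end{theorem}

For instance, if $d=2$ and $r=3$, the exponents are $3/2$ and $30/17$. The point clouds themselves have $d_H$-entropy of order $\eps^{-d}$.

\begin{remark}\label{R:entropy}
\begin{itemize}
\item[(1)] The range $r>d$ cannot be enlarged. Section~\ref{S:packing} constructs diagrams in $\cK$ with $\asymp M^d$ bars, all of length $\asymp1/M$. For $r\le d$ they have no Cauchy subsequence as $M\to\infty$.
\item[(2)] The diagrams of subsets of a larger cube form a dilate of $\cK$. As $\zeta(d)<\zeta_*$, no cube in $\R^d$ is large enough to realize all elements of $\cM$.
\item[(3)] The sample means of finite point clouds already have the entropy of $\cM$. Indeed, our lower bound allows any choice of one mean for each law. Every law on $\cK$ is a weak limit of empirical laws of finite clouds, and limit points of their means are means of the limit.
\item[(4)] The upper bounds and the results of the next subsection also hold for $k=0$, with the same proofs, once the infinite bar is removed.
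\end{itemize}
\end{remark}

\subsection{Fr\'echet variances and a test for relevant differences}

Let $(\cX_t)_{t\in\Z}$ be a sequence of random nonempty compact subsets of $[0,1]^d$ and put $X_t=\pd(\cX_t)$. Write $F_\cX$, $\mu(\cX)$ and $\V(\cX)$ for the Fr\'echet function, means and variance of $X_0$. Let $\wh\V(\cX)$ be the Fr\'echet variance of the empirical law of $X_1,\dots,X_m$, and let $\wh\mu_\cX$ be any measurable choice of one of its means.

\begin{assumption}\label{A:dep}
We have $\cX_t=f(\eps_t,\eps_{t-1},\dots)$ for a measurable $f$ and i.i.d.\ innovations $\eps_t$. Let $X_t^{(\ell)}$ be the diagram obtained when $\eps_{t-\ell},\eps_{t-\ell-1},\dots$ are replaced by $\eps^{(t)}_{t-\ell},\eps^{(t)}_{t-\ell-1},\dots$, where the sequences $(\eps^{(t)}_j)_j$, $t\in\Z$, are mutually independent copies of $(\eps_j)_j$, independent of it. For some $C_0<\infty$ and $a>1/(2-\zeta_*)$,
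\[
 \theta_\ell:=\E\big[W_r^2(X_0,X_0^{(\ell)})\big]^{1/2}\le C_0\,\ell^{-a},\qquad\ell\ge1 .
\]
\end{assumption}

Every i.i.d.\ sequence satisfies this assumption. By \eqref{E:holder}, it also holds if $\E[d_H(\cX_0,\cX_0^{(\ell)})]$ decays at a sufficiently fast polynomial rate. The required decay is in general faster than the summability assumed in \cite{KR}, and we do not claim that it is optimal. Note that $a>1$. Put
\[
 \Gamma_\cX(U,V)=\sum_{t\in\Z}\operatorname{Cov}\big(W_r^2(X_0,U),W_r^2(X_t,V)\big),
\]
and let $G_\cX$ be the centred Gaussian process on $[0,1]\times\cM$ with covariance $\min\{s,s'\}\Gamma_\cX(U,V)$. It has continuous paths by Proposition~\ref{P:fclt}.

\begin{theorem}\label{T:variance}
Let Assumption~\ref{A:dep} hold, and let $\bar\mu$ be a measurable choice of a point of $\mu(\cX)$ closest to $\wh\mu_\cX$.
\begin{itemize}
\item[(1)] $\E|\wh\V(\cX)-\V(\cX)|\le Cm^{-1/2}$, where $C$ depends only on $d,r,a,C_0$.
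\item[(2)] $W_r(\wh\mu_\cX,\bar\mu)=o_\p(1)$ and $F_\cX(\wh\mu_\cX)-\V(\cX)=o_\p(m^{-1/2})$. Moreover,
\begin{equation}\label{E:replace}
 \max_{l\le m}\frac1{\sqrt m}\Big|\sum_{i=1}^l\big(W_r^2(X_i,\wh\mu_\cX)-W_r^2(X_i,\bar\mu)\big)\Big|=o_\p(1).
\end{equation}
\item[(3)] $\sqrt m\,(\wh\V(\cX)-\V(\cX))\Rightarrow\min_{V\in\mu(\cX)}G_\cX(1,V)$.
\end{itemize}
\end{theorem}

Assumption 1.1(4) of \cite{KR} has the weight $l^{-1/2}$, for $l\ge\sqrt m$, in place of $m^{-1/2}$. The proof there only uses it to obtain \eqref{E:replace}.

Now let $\cY_1,\dots,\cY_n$ come from a second, independent process, with diagrams $Y_j$. Put $D=\V(\cX)-\V(\cY)$ and consider, for a given $\Delta>0$,
\[
 H_0\colon D^2\le\Delta\qquad\text{vs.}\qquad H_1\colon D^2>\Delta .
\]
Fix a probability measure $\nu$ on $[0,1]$ with $\nu((0,1))>0$ and define
\begin{align*}
 \wh D(s)&=\frac1m\sum_{i\le ms}W_r^2(X_i,\wh\mu_\cX)-\frac1n\sum_{j\le ns}W_r^2(Y_j,\wh\mu_\cY),\\
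 \wh S&=\Big\{\int_0^1\big(\wh D(s)^2-s^2\wh D(1)^2\big)^2\,\nu(\mathrm ds)\Big\}^{1/2}.
\end{align*}
Let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of
\[
 \mathbb W=B(1)\Big/\Big\{\int_0^1s^2(B(s)-sB(1))^2\,\nu(\mathrm ds)\Big\}^{1/2}
\]
for a standard Brownian motion $B$. The \emph{full-sample test} rejects if $\wh D(1)^2>\Delta+q_{1-\alpha}\wh S$. Up to a uniform $O(1/m+1/n)$ change of $\wh D$, it is the test of \cite{KR}; the normalizer goes back to Dette et al.\ \cite{DKV}.

The limit in Theorem~\ref{T:variance}(3) is a minimum over all means, so we also consider a \emph{split test}. Fix $\lambda\in(0,1)$. This test computes $\wh\mu_\cX$ and $\wh\mu_\cY$ from the first $\lfloor\lambda m\rfloor$ and $\lfloor\lambda n\rfloor$ observations, and forms $\wh D$ and $\wh S$ from the remaining ones. Sample splitting is combined with self-normalization, for other purposes, by Zhang and Shao \cite{ZS}.

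\begin{theorem}\label{T:test}
Let both processes satisfy Assumption~\ref{A:dep}, and let $m/(m+n)\to\tau\in(0,1)$. Suppose that $\Gamma_\cX(U,U)+\Gamma_\cY(V,V)>0$ for all $U\in\mu(\cX)$ and $V\in\mu(\cY)$. Then the split test satisfies
\[
 \lim_{m,n\to\infty}\p\big(\wh D(1)^2>\Delta+q_{1-\alpha}\wh S\big)=
 \begin{cases}0,&D^2<\Delta,\\ \alpha,&D^2=\Delta,\\ 1,&D^2>\Delta.\end{cases}
\]
If $\mu(\cX)$ and $\mu(\cY)$ are singletons, the same is true for the full-sample test.
\end{theorem}

\section{Mathematical background: counting bars}\label{S:background}

Put
\[
 \beta=\frac{d-1}2,\qquad\gamma=\frac{d_*}2=1+\beta-\frac\beta{r-1}.
\]
The classical estimate of Cohen-Steiner et al.\ \cite{CEHM} allows $O(t^{-d})$ bars of half-length at least $t$. We need to know that so many bars can only occur near the origin.

\begin{theorem}[Bars of a diagram]\label{T:countK}
Every $X\in\cK$ has all its centres in $[0,\sqrt d]$ and satisfies, for all $b,t>0$,
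\[
 \#\{u\in X:c(u)\ge b,\ p(u)\ge t\}\lesssim b^{-d}(b/t)^\beta .
\]
\end{theorem}

The exponent $\beta$ appears in Fu's theorem \cite{Fu} on the critical values of $d_A$ in dimensions two and three. Related bounds are due to Guillaume \cite{Gu} for planar sets, to Arnal et al.\ \cite{ACD} for samples of submanifolds, and to Edelsbrunner et al.\ \cite{EKK} in terms of the number of points. Counting bars cube by cube is in the spirit of Buhovsky et al.\ \cite{BPP}, and we cancel cells as in Forman's discrete Morse theory \cite{Fo}.

\begin{theorem}[Bars of a mean]\label{T:countM}
Every $V\in\cM$ has all its centres in $[0,3\sqrt d]$ and satisfies, for $0<t\le b$,
\[
 \#\{v\in V:b\le c(v)\le2b,\ t\le p(v)\le2t\}\lesssim b^{-d}(b/t)^\gamma .
\]
\end{theorem}

\begin{proposition}[From counts to coverings]\label{P:cover}
Let $C,q>0$, and let $\cS$ be the set of diagrams $U$ with all centres in $[0,3\sqrt d]$ and
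\[
 \#\{u\in U:b\le c(u)\le2b,\ t\le p(u)\le2t\}\le Cb^{-d}(b/t)^q,\qquad0<t\le b.
\]
If $2q\ne d$ and $e=\max\{d,2q\}<r$, then $\log\cN(\eps,\cS)\lesssim\eps^{-\zeta(e)}$ for $0<\eps\le1$.
\end{proposition}

The classical estimate corresponds to $q=d$, which would only cover $r>2d$. These three statements are proved in Sections~\ref{S:countK}--\ref{S:packing}.

\begin{proof}[Proof of Theorem~\ref{T:entropy}, upper bounds and compactness]
Apply Proposition~\ref{P:cover} with $q=\beta$, so that $e=d$, and with $q=\gamma$, so that $e=d_*$. It remains to show that $\cM$ is closed. Let $V_j\in\mu(\rho_j)$ converge to $V$. Along a subsequence, $\rho_j$ converges weakly to a law $\rho$ on $\cK$. Then $F_\rho(V)=\lim F_{\rho_j}(V_j)\le\lim F_{\rho_j}(U)=F_\rho(U)$ for every $U\in\cD_r$.
\end{proof}

\section{Mathematical details}\label{S:details}

\subsection{Bars of a \v Cech diagram}\label{S:countK}

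\begin{proof}[Proof of Theorem~\ref{T:countK}]
Let $X=\pd(A)$. Offsets of $A$ with radius at least $\sqrt d$ are star-shaped, which gives the first claim. Since $c\ge p$, the case $t>b$ follows from the case $b=t$. So let $t\le b\le\sqrt d$, and put $h=\kappa\sqrt{bt}\le\kappa b$ with $\kappa=\kappa(d)>0$ sufficiently small.

\step{Step 1. A cubical model.}
The function
\[
 \phi(x)=|x|^2-d_A(x)^2=\max_{y\in A}\big(2\langle x,y\rangle-|y|^2\big)
\]
is convex, with subgradients in $[0,2]^d$. Let $\psi$ be the $h$-periodic function equal to $s(h-s)$ on $[0,h]$, and set
\[
 g(x)=d_A(x)^2+\sum_{i=1}^d\psi(x_i).
\]
Then $0\le g-d_A^2\le dh^2/4$, and $g$ is concave on each closed cell of the cubical grid with vertex set $h\Z^d$.

Each bar that we have to count corresponds to a bar of $d_A^2$ with length at least $4bt$ and death at least $b^2$. The bottleneck distance between the diagrams of $g$ and $d_A^2$ is at most $dh^2/4$, by the stability theorem \cite{CSGO}. It therefore suffices to count the finite bars of $g$ which die at a value of at least $b^2/2$.

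Let $\Sigma_a$ be the finite complex of cells $\sigma$ with $\max_\sigma g\le a$. The inclusion $\Sigma_a\subseteq\{g\le a\}$ is a homotopy equivalence. Indeed, a cell $\sigma\notin\Sigma_a$ of positive dimension has a relative interior point $z$ with $g(z)>a$. By concavity, a ray from $z$ which has entered $\{g\le a\}$ stays there until it reaches $\partial\sigma$. So radial projection is a strong deformation retraction of $\sigma\cap\{g\le a\}$ onto $\partial\sigma\cap\{g\le a\}$. We apply these retractions in order of decreasing dimension. Thus $g$ and $(\Sigma_a)_a$ have the same diagram. At most $\dim H_{k+1}(\Sigma_a,\Sigma_{a-})$ of its bars die at $a$.

\step{Step 2. Cancellation.}
Order the points of $\R^d$ by the value of $g$, breaking ties lexicographically. Each closed cell $\sigma$ has a largest point $x_\sigma$. Adding the cells in the order of $x_\sigma$ refines the filtration $(\Sigma_a)_a$. The successive quotient chain complexes are spanned by the classes $C_x=\{\sigma:x_\sigma=x\}$. Hence
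\[
 \dim H_*(\Sigma_a,\Sigma_{a-})\le\sum_{x:\,g(x)=a}\dim H_*(C_x).
\]

Call $x$ \emph{regular} if, on the cube $x+[-h,h]^d$, the function $g$ is strictly increasing in one of the coordinate directions $\pm\be_i$. In this case $C_x$ is acyclic. To see this, let the direction be $\be_1$. Every cell in $C_x$ lies in the cube, so its first factor is $\{x_1\}$ or $[x_1-h,x_1]$. By monotonicity, $\{x_1\}\times\sigma'$ belongs to $C_x$ if and only if $[x_1-h,x_1]\times\sigma'$ does. So $C_x$ is a tensor product in which one factor is the acyclic complex of an interval relative to an endpoint.

It remains to count the cells $\sigma$ for which $x=x_\sigma$ is not regular and $g(x)\ge b^2/2$.

\step{Step 3. The remaining cells.}
Almost everywhere,
\begin{equation}\label{E:dg}
 \partial_ig(y)=2y_i-\partial_i\phi(y)+\psi'(y_i),\qquad|\psi'|\le h.
\end{equation}
Thus every point outside $[-2h,1+2h]^d$ is regular. Let $\sigma$ and $x$ be as above, and let $x'\in A$ be nearest to $x$. Then $2x'\in\partial\phi(x)$ and $|x-x'|\ge b/2$. So $|x_i-x_i'|\ge b':=b/(2\sqrt d)$ for some $i$. We may assume $3h\le b'/2$. If $|\nabla\phi-2x'|\le b'$ held almost everywhere on $x+[-h,h]^d$, then \eqref{E:dg} would make $x$ regular. Hence $\phi$ has two subgradients on this cube which differ by more than $b'$.

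Let $z$ be a vertex of $\sigma$ and $w\in\partial\phi(z)$. There are $y\in z+[-2h,2h]^d$ and $w'\in\partial\phi(y)$ with $|w'-w|\ge b'/2$. The convex function $\phi_z=\phi-\phi(z)-\langle w,\cdot-z\rangle$ is nonnegative, and
\[
 \phi_z\Big(y+h\frac{w'-w}{|w'-w|}\Big)\ge\phi_z(y)+h|w'-w|\ge hb'/2 .
\]
The argument on the left lies in the convex hull of the points $z\pm3dh\,\be_j$. Therefore, for some $j$,
\begin{equation}\label{E:second}
 \phi(z+3dh\,\be_j)+\phi(z-3dh\,\be_j)-2\phi(z)\ge hb'/2 .
\end{equation}

These second differences are nonnegative at every grid point. Their sum over consecutive points of a grid line parallel to $\be_j$ telescopes and is $\lesssim h$, because $\phi$ is Lipschitz. So each such line contains $\lesssim1/b$ points satisfying \eqref{E:second}. Only $\lesssim h^{1-d}$ grid lines meet $[-3h,1+3h]^d$, and each vertex belongs to $3^d$ cells. The number of remaining cells is thus $\lesssim b^{-1}h^{1-d}\asymp b^{-d}(b/t)^\beta$.
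\end{proof}

\subsection{Bars of a Fr\'echet mean}

\begin{proof}[Proof of Theorem~\ref{T:countM}]
If $V\in\cK$, the claim follows from Theorem~\ref{T:countK}, as $\beta<\gamma$. Otherwise $V$ has positive distance from $\cK$. By Lemma~\ref{L:reweight}, it minimizes $\Phi=\int W_r^r(X,\cdot)\,\pi(\mathrm dX)$ for some law $\pi$ on $\cK$. By Lemma~\ref{L:local}, a bar with centre above $3\sqrt d$ would be matched to the diagonal for every $X$. Deleting it would decrease $\Phi$, so there is no such bar.

Divide the region $b\le c\le2b$, $t\le p\le2t$ into a grid of $\lesssim b/t$ rectangles, with sides of order $\eta t$ and diameter at most $\eta t$. The constant $\eta=\eta(r)\in(0,1]$ is chosen below. Let $Q_1,\dots,Q_J$ be the rectangles which contain bars of $V$, and let $K_1\ge\dots\ge K_J$ be the numbers of these bars. Fix a bar $v_j\in Q_j$ of $V$ and put
\[
 I_j=[c(v_j)-5t,\,c(v_j)+5t]\cap[b/3,\infty).
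\]
By Lemma~\ref{L:local}, a bar which is optimally matched to a bar in $Q_j$ has its centre in $I_j$. Let $s_j(X)$ be the $K_j$-th largest half-length among the bars of $X$ with centre in $I_j$, or $0$ if there are fewer than $K_j$ of them.

\step{Step 1. Two perturbations.}
We claim that
\begin{equation}\label{E:key}
 \int s_j(X)^{r-1}\,\pi(\mathrm dX)\gtrsim t^{r-1},\qquad1\le j\le J.
\end{equation}
Write $v=v_j$. Obtain $V^+$ from $V$ by doubling the half-length of $v$ with its centre fixed, and obtain $V^-$ by deleting $v$. Fix $X$ and an optimal matching with $V$. Let $u$ be the partner of $v$ and $q=p(u)$, with $q=0$ if the partner is the diagonal. Put $\delta^\pm(X)=W_r^r(X,V^\pm)-W_r^r(X,V)$.

For $V^+$ we keep the matching. If $q<4p(v)$, the new cost of the pair is $\lesssim t^r$, by Lemma~\ref{L:local}. If $q\ge4p(v)$, the distance within the pair decreases by $p(v)$ and remains at least $q/2$. In both cases,
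\begin{equation}\label{E:plus}
 \delta^+(X)\le C_1t^r-2^{1-r}tq^{r-1}.
\end{equation}

For $V^-$, let $v_*$ be a bar of $V$ in $Q_j$ whose partner $u_*$ has the least half-length $q_*$. Then $q_*\le s_j(X)$. Send $u_*$ to the diagonal and, if $v_*\ne v$, match $u$ with $v_*$. Releasing $u_*$ changes the cost by at most $q_*^r-|q_*-p(v_*)|^r$. The distance from $v$ to $u$ is at most $q+2t$, and it grows by at most $\eta t$ when $v$ is replaced by $v_*$. Together with \eqref{E:elem}, this gives
\begin{equation}\label{E:minus}
 \delta^-(X)\le C_2\,t\,s_j(X)^{r-1}-\kappa_rt^r+C_2\,\eta\,t\,(q^{r-1}+t^{r-1}).
\end{equation}

The constants $C_1,C_2,\kappa_r$ depend only on $r$. Adding $2^{r-1}C_2\eta$ times \eqref{E:plus} to \eqref{E:minus} eliminates $q$. For sufficiently small $\eta$ we obtain
\[
 \delta^-(X)+2^{r-1}C_2\eta\,\delta^+(X)\le C_2\,t\,s_j(X)^{r-1}-\kappa_rt^r/2 .
\]
The left-hand side has a nonnegative $\pi$-integral by Lemma~\ref{L:reweight}. This proves \eqref{E:key}.

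\step{Step 2. Summation.}
Fix $l\le J$ and $X\in\cK$, and put $L=b^{\beta-d}$. The intervals $I_j$ have bounded overlap. So if $i$ of the numbers $s_1(X),\dots,s_l(X)$ are at least $s>0$, Theorem~\ref{T:countK} gives $iK_l\lesssim Ls^{-\beta}$. The $i$-th largest of them is therefore $\lesssim(L/(iK_l))^{1/\beta}$. Since $(r-1)/\beta>1$,
\[
 \sum_{j\le l}s_j(X)^{r-1}\lesssim(L/K_l)^{(r-1)/\beta}.
\]
We integrate and use \eqref{E:key} to find $K_l\lesssim Lt^{-\beta}l^{-\beta/(r-1)}$. Hence
\[
 \sum_{l\le J}K_l\lesssim Lt^{-\beta}(b/t)^{1-\beta/(r-1)}=b^{-d}(b/t)^\gamma.\qedhere
\]
\end{proof}

\subsection{Coverings and packings}\label{S:packing}

\begin{proof}[Proof of Proposition~\ref{P:cover}]
For $i,j\ge0$ let $b_i=3\sqrt d\,2^{-i-1}$ and $t_{ij}=2^{-j}b_i$. The regions $R_{ij}=\{b_i<c\le2b_i,\ t_{ij}<p\le2t_{ij}\}$ contain all bars of a diagram in $\cS$, and $R_{ij}$ contains $\lesssim n_{ij}:=2^{di+qj}$ of them. Its area is
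\[
 b_it_{ij}\asymp\omega_{ij}\,n_{ij}^{-2/e},\qquad\text{where }\omega_{ij}=2^{-2i(1-d/e)-j(1-2q/e)}.
\]
As $2q\ne d$, the weight $\omega_{ij}$ is constant in one index and decays geometrically in the other. Summing first over the former index, we get, for fixed $\kappa,\kappa'>0$ and all $N\ge1$,
\begin{equation}\label{E:geom}
 \sum_{i,j}\omega_{ij}^\kappa\min\{n_{ij}/N,\,N/n_{ij}\}^{\kappa'}\lesssim1 .
\end{equation}

Put $\lambda_{ij}=2/e$ if $n_{ij}\le N$, and $\lambda_{ij}=1/e-1/r$ otherwise. Define
\[
 g_{ij}=\omega_{ij}^{1/2}N(N/n_{ij})^{\lambda_{ij}},\qquad\eta_{ij}=(b_it_{ij}/g_{ij})^{1/2}.
\]
If $\eta_{ij}\le t_{ij}$, divide $R_{ij}$ into at most $4g_{ij}$ rectangles with sides at most $\eta_{ij}$, and record the number of bars in each. Otherwise record nothing about $R_{ij}$.

Let $U,U'\in\cS$ have the same record. Match their bars within the rectangles, and send the bars in the unrecorded regions to the diagonal. This gives
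\[
 W_r^r(U,U')\lesssim\sum_{i,j}n_{ij}\eta_{ij}^r\asymp N^{-r/\zeta(e)}\sum_{i,j}\omega_{ij}^{r/4}(n_{ij}/N)^{1-r/e+r\lambda_{ij}/2}.
\]
The last exponent is $1$ if $n_{ij}\le N$, and $(1-r/e)/2<0$ otherwise. By \eqref{E:geom}, $W_r(U,U')\lesssim N^{-1/\zeta(e)}$.

There are $\binom{x+y}{y}$ ways to place at most $x$ indistinguishable bars in $y$ rectangles. For fixed $\kappa\in(0,1)$,
\[
 \log\binom{x+y}y\le x\log(1+y/x)+y\log(1+x/y)\lesssim x^\kappa y^{1-\kappa}.
\]
So the contribution of $R_{ij}$ to the logarithm of the number of records is
\[
 \lesssim N\,\omega_{ij}^{(1-\kappa)/2}(n_{ij}/N)^{\kappa-(1-\kappa)\lambda_{ij}}.
\]
If $n_{ij}\le N$, take $\kappa=2/3$, which makes the last exponent positive. Otherwise take $\kappa$ so small that it is negative. By \eqref{E:geom}, there are at most $\exp(O(N))$ records. Now choose $N\asymp\eps^{-\zeta(e)}$.
\end{proof}

For the lower bounds we need to prescribe diagrams. We use a flat cavity with two corrugated walls; a planar relative is the pair of combs in \cite{Gu}.

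\begin{lemma}\label{L:realize}
There are $s_0\in(0,1/80]$ and $\kappa_0\ge s_0^\beta$, depending only on $d$, with the following property. Let $b\le1/8$, $0<s\le\min\{s_0,b/10\}$ and $1\le K\le\kappa_0s^{-\beta}$. Let $u^1,\dots,u^K$ be bars with
\[
 |c(u^i)-b|\le s,\qquad2s\le p(u^i)\le3s.
\]
Then there is an open set $\Omega\subseteq(0,1)^d$ such that $\pd([0,1]^d\setminus\Omega)$ consists exactly of $u^1,\dots,u^K$ if $k<d-1$. If $k=d-1$, it consists of these bars, $K-1$ copies of $(b-5s,b+5s)$, and $(0,b+5s)$.
\end{lemma}

\begin{proof}
\textit{Step 1. Duality.}
Put $q=d-1-k\in\{0,\dots,d-2\}$. For an open $\Omega\subseteq(0,1)^d$, let $A=[0,1]^d\setminus\Omega$, and let $\Omega_a$ be the set of centres of open balls of radius $a$ contained in $\Omega$. In the sphere $\R^d\cup\{\infty\}$, the complement of $\{d_A<a\}$ is the disjoint union of $\Omega_a$ and a topological closed ball. Alexander duality gives isomorphisms, compatible with inclusions,
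\begin{equation}\label{E:dual}
 H_k(\{d_A<a\})\cong\check H^q(\Omega_a),\qquad a>0.
\end{equation}

\step{Step 2. A radius function.}
Fix a smooth $\chi\colon\R^{d-1}\to[0,3]$ which is positive exactly on the open unit ball and has three critical points there, all nondegenerate, with values $1,2,3$. We require that $\{\chi\ge a\}$ is contractible for $a\in(0,1)\cup(2,3)$ and homotopy equivalent to $S^q$ for $a\in(1,2)$. To obtain $\chi$, start from a radial bump, insert a cancelling pair of critical points of $-\chi$ with indices $q$ and $q+1$ \cite[Lemma 8.2]{Mi}, and reparametrize the values.

Let $b_\pm=b\pm5s$. Choose increasing diffeomorphisms $\vartheta_i\colon[0,3]\to[b_-,b_+]$ with $(\vartheta_i(1),\vartheta_i(2))=u^i$ and $|\vartheta_i'|,|\vartheta_i''|\lesssim s$. This is possible because consecutive prescribed values differ by at least $s$ and at most $6s$.

Let $E\subseteq\R^{d-1}$ be the closed ball of radius $1/4$ about $0$, and let $\ell=\Lambda\sqrt s$ for a large $\Lambda=\Lambda(d)$. For suitable $s_0$ and $\kappa_0$, the ball $E$ contains $K$ disjoint balls of radius $\ell$, with centres $y_i$. Define $R(y)=\vartheta_i(\chi((y-y_i)/\ell))$ on the $i$-th ball and $R=b_-$ elsewhere. Then $R$ is smooth. For large $\Lambda$ we have $|\nabla R|<1$, and $|y|^2-R(y)^2$ is convex.

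\step{Step 3. The cavity.}
Place the origin at the centre of the cube, and let $\Omega$ be the union of the open balls with centre $(y,0)$ and radius $R(y)$, $y\in E$. Since $R(y)\le b_-+1/4-|y|$, the set $\Omega$ lies in the open ball of radius $1/4+b_-<1/2$ about $0$. We claim that the distance from $(y,0)$ to the complement of $\Omega$ is
\[
 R(y)\quad\text{if }y\in E,\qquad\quad(1/4+b_--|y|)_+\quad\text{if }y\notin E.
\]
Both lower bounds follow from the definition of $\Omega$, and the second upper bound follows from the inclusion just noted. For $y\in E$, the point
\[
 x=\Big(y-R(y)\nabla R(y),\ R(y)\sqrt{1-|\nabla R(y)|^2}\Big)
\]
has distance $R(y)$ from $(y,0)$. The convex function $y'\mapsto|x-(y',0)|^2-R(y')^2$ vanishes at $y$ together with its gradient. So it is nonnegative and $x\notin\Omega$, which proves the claim.

The sections of $\Omega$ parallel to the last axis are symmetric intervals, so the same is true for $\Omega_a$. Thus $\Omega_a$ deformation retracts onto its intersection with $\R^{d-1}\times\{0\}$. For $a\le b_-$ this is a ball. For $b_-<a\le b_+$ it is a disjoint union of copies of the sets $\{\chi\ge\vartheta_i^{-1}(a)\}$, and for larger $a$ it is empty.

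In degree $q$, the $i$-th of these sets contributes the bar $u^i$. If $q=0$, there are in addition $K$ components which, as $a$ decreases, appear at $b_+$ and merge at $b_-$. The assertion follows from \eqref{E:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:entropy}, lower bounds]
We use the Varshamov--Gilbert bound \cite[Lemma 2.9]{Ts}: for $N\ge8$ there is a code in $\{0,1\}^N$ with at least $2^{N/8}$ words, any two of which differ in at least $N/8$ places. In both constructions below, successive values of $N$ have bounded ratios. It therefore suffices to find $\exp(\kappa N)$ diagrams, for some fixed $\kappa>0$, at mutual distances $\gtrsim N^{-1/\zeta(d)}$, respectively $\gtrsim N^{-1/\zeta_*}$.

\step{Step 1. The set $\cK$.}
Let $N=M^d$. Choose $2N$ bars $u^{i,0},u^{i,1}$, $i\le N$, at mutual distances $\gtrsim N^{-1/2}$, in the rectangle allowed by Lemma~\ref{L:realize} for $b=1/8$ and $s=s_0$. Divide $[0,1]^d$ into $N$ congruent cubes. Given a code word $\omega$, remove from the $i$-th cube the cavity which realizes $u^{i,\omega_i}$ with $K=1$, scaled by $1/M$.

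By \eqref{E:dual}, the diagram of the resulting set consists of the bars $u^{i,\omega_i}/M$ and, if $k=d-1$, of copies of $(0,b+5s)/M$. For two distinct words, at least $N/8$ bars of one diagram have distance $\gtrsim N^{-1/2}/M$ from all bars of the other and from the diagonal. The two diagrams have distance $\gtrsim N^{1/r-1/2-1/d}$, as required.

\step{Step 2. A family of laws.}
Fix a finite nonempty $Z\in\cK$ and put $z=W_r(Z,\emptyset)$. Fix a positive $b\le\min\{1/10,z/100\}$ such that all centres in $Z$ exceed $30b$. For large $J$ put
\[
 w=\frac b{10J},\qquad s=wJ^{1/(r-1)},\qquad M=\big\lfloor(\kappa_0s^{-\beta})^{1/2}\big\rfloor,\qquad N=JM^2 .
\]
Since $r>2$, we have $s\to0$ and $M\to\infty$ as $J\to\infty$. Moreover, $M^2\asymp J^{\beta(r-2)/(r-1)}=J^{\gamma-1}$, so $N\asymp J^\gamma$.

Index the letters of $\omega\in\{0,1\}^N$ by $1\le j\le J$ and $0\le l,l'<M$. Let $X_j\in\cK$ be the diagram given by Lemma~\ref{L:realize}, at the level $b_j=b+jw$, for the $M^2$ bars with
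\begin{equation}\label{E:sites}
 c=b_j+\frac{(2l+\omega_{jll'})\,w}{8M},\qquad p=\Big(2+\frac{l'}M\Big)s .
\end{equation}
Call these bars and the possible copies of $(b_j-5s,b_j+5s)$ \emph{short}. Their centres lie in $[b_j,b_j+w/4]\subseteq[b,1.2b]$. For large $J$, the only other possible bar of $X_j$ has $c=p\le0.6b$, and $W_r(X_j,\emptyset)\le b$.

For a constant $\delta=\delta(r)\in(0,1/100]$, to be chosen below, let
\[
 \rho_\omega=\frac{1-\delta}2\,(\delta_\emptyset+\delta_Z)+\frac\delta J\sum_{j=1}^J\delta_{X_j},
\]
where $\delta_X$ is the point mass at $X$. Let $V=V_\omega$ be any Fr\'echet mean of $\rho_\omega$.

\step{Step 3. The weights.}
Halving all half-lengths in $Z$ gives a competitor which shows that $F_{\rho_\omega}(V)\le(1-\delta)z^2/4+\delta z^2$. Put $y=W_r(V,\emptyset)$ and $y'=W_r(V,Z)$. As $y+y'\ge z$,
\[
 (y-z/2)^2+(y'-z/2)^2\le y^2+y'^2-z^2/2\le\frac{2\delta z^2}{1-\delta}\le\frac{z^2}{36}.
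\]
So the distance from $V$ to every atom of $\rho_\omega$ lies in $[z/4,z]$. By Lemma~\ref{L:reweight}, $V$ minimizes $\Phi=\int W_r^r(X,\cdot)\,\pi(\mathrm dX)$ for a law $\pi$ with the same atoms. The masses $\pi_j=\pi(\{X_j\})$ satisfy $\pi_j\asymp\delta/J$, with constants depending only on $r$.

\step{Step 4. Computing the mean.}
Fix optimal matchings between $V$ and all atoms. As in \cite{TMMH}, we locate each bar of $V$ from its partners. Let $v\in V$ have $c(v)\le10b$. By Lemma~\ref{L:local}, it has no partner in $Z$. Let $q_j$ be the half-length of its partner in $X_j$, or $0$ if it has none. Deleting $v$ cannot decrease $\Phi$, so \eqref{E:elem} gives
\begin{equation}\label{E:delete}
 p(v)^{r-1}\le C\,\frac\delta J\sum_{j=1}^Jq_j^{r-1},\qquad C=C(r).
\end{equation}
In particular, $v$ has at least one partner. Since $q_j\le b$, we have $p(v)\le b/40$ if $\delta$ is small. By Lemma~\ref{L:local}, the centres of all partners of $v$ are then within $2p(v)\le b/20$ of $c(v)$. Call $v$ \emph{central} if $0.8b\le c(v)\le10b$. It follows that central bars have only short partners. Conversely, a bar of $V$ with a short partner has centre at most $3.6b$, hence at least $0.95b$, and is central.

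Let a central bar $v$ have $L$ partners. By \eqref{E:delete} and the definition of $s$,
\[
 p(v)\le5\,(C\delta L)^{1/(r-1)}w\le5\,(C\delta)^{1/(r-1)}Lw.
\]
If $L\ge2$, two of the partners have centres at least $(L-1)w-w/4\ge Lw/4$ apart, which forces $4p(v)\ge Lw/4$. We fix $\delta$ so small that this is impossible.

So $v$ has exactly one partner $u$, say in $X_j$, and it minimizes $\pi_j\|u-v\|_\infty^r+(1-\pi_j)p(v)^r$. The unique minimizer is
\begin{equation}\label{E:shrink}
 c(v)=c(u),\qquad p(v)=\lambda_jp(u),\qquad\lambda_j=\Big(1+\Big(\frac{1-\pi_j}{\pi_j}\Big)^{1/(r-1)}\Big)^{-1}\asymp\frac ws .
\end{equation}
The minimal value is less than $\pi_jp(u)^r$. Hence no short bar is left to the diagonal, since adding the bar \eqref{E:shrink} would then decrease $\Phi$. Thus the central bars of $V$ are exactly the images of the short bars under \eqref{E:shrink}.

\step{Step 5. Separation.}
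The factors $\lambda_j$ depend on $\omega$, but lie in an interval $[\lambda_-,\lambda_+]$ with $\lambda_\pm\asymp w/s$. Divide it into $O(M)$ pieces of length at most $\lambda_-/(10M)$. We have $J\log M=o(N)$. So for large $J$ there are at least $2^{N/10}$ code words for which, for every $j$, the piece containing $\lambda_j$ is the same.

Let $\omega,\omega'$ be two of them with $\omega_{jll'}\ne\omega'_{jll'}$, and let $v\in V_\omega$ be the image of the bar \eqref{E:sites}. A bar of $V_{\omega'}$ with a different centre has distance at least $w/(8M)$ from $v$. A bar with the same centre comes from a short bar whose half-length differs from that in \eqref{E:sites} by at least $s/M$. Its distance from $v$ is at least
\[
 \lambda_-\frac sM-5s\,\frac{\lambda_-}{10M}\gtrsim\frac wM .
\]
Also $p(v)\gtrsim w$. Finally, $w/M\asymp(JN)^{-1/2}$ and $J\asymp N^{2/d_*}$. Therefore
\[
 W_r(V_\omega,V_{\omega'})\gtrsim N^{1/r}\,w/M\asymp N^{1/r-1/2-1/d_*}.\qedhere
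\]
\end{proof}

\subsection{Fr\'echet variances and the two-sample test}

For $s\in[0,1]$ and $V\in\cM$ define
\[
 G_m(s,V)=\frac1{\sqrt m}\sum_{i\le ms}\big(W_r^2(X_i,V)-F_\cX(V)\big).
\]
Since $\cM$ is bounded, $W_r^2$ is bounded and Lipschitz on $\cK\times\cM$.

\begin{proposition}\label{P:fclt}
Under Assumption~\ref{A:dep}, $\E\|G_m\|_\infty$ is bounded by a constant depending only on $d,r,a,C_0$. Moreover, $G_m\Rightarrow G_\cX$ in $\ell^\infty([0,1]\times\cM)$, and $G_\cX$ has continuous paths.
\end{proposition}

\begin{proof}
\textit{Step 1. Independent summands.}
Let $T$ be a subset of $\cM$ or of $\cM^2$, and put $\kappa=1-\zeta_*/2>0$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ random functions on $T$ whose supremum norms and Lipschitz constants are $\lesssim1$, and let $\E\|\xi_1\|_\infty^2\le\theta^2$. Then
\begin{equation}\label{E:max}
 \E\max_{l\le m}\Big\|\sum_{i\le l}(\xi_i-\E\xi_i)\Big\|_\infty\lesssim\sqrt m\,\theta^\kappa .
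\end{equation}
Indeed, put $\wh\theta^2=m^{-1}\sum_{i\le m}\|\xi_i\|_\infty^2$. In the empirical $L^2$-norm, the class indexed by $T$ has radius at most $\wh\theta$, and by Theorem~\ref{T:entropy} its entropy is $\lesssim\eps^{-\zeta_*}$. Symmetrization, L\'evy's inequality and Dudley's entropy bound for Rademacher sums \cite{VW} bound the left-hand side of \eqref{E:max} by a multiple of $\sqrt m\,\E\int_0^{\wh\theta}\eps^{-\zeta_*/2}\,\mathrm d\eps$. Jensen's inequality gives \eqref{E:max}.

\step{Step 2. Dependent summands.}
Let $T=\{(U,V)\in\cM^2:W_r(U,V)\le\delta\}$ and $g[X](U,V)=W_r^2(X,U)-W_r^2(X,V)$. We have
\[
 g[X_i]=g[X_i^{(1)}]+\sum_{j\ge0}\xi_{ij},\qquad\xi_{ij}=g[X_i^{(2^{j+1})}]-g[X_i^{(2^j)}],
\]
with convergence in mean for the supremum norm. Here $\|g[X]\|_\infty\lesssim\delta$ and $(\E\|\xi_{ij}\|_\infty^2)^{1/2}\lesssim\min\{\delta,2^{-aj}\}$. For fixed $j$, the $\xi_{ij}$ are i.i.d.\ along each residue class of $i$ modulo $2^{j+1}$. We apply \eqref{E:max} to each class and use the Cauchy--Schwarz inequality. Uniformly in $m$, this gives
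\begin{equation}\label{E:equi}
 \E\sup_s\sup_{(U,V)\in T}|G_m(s,U)-G_m(s,V)|\lesssim\delta^\kappa+\sum_{j\ge0}2^{j/2}\min\{\delta,2^{-aj}\}^\kappa .
\end{equation}
Since $a\kappa>1/2$, the right-hand side tends to $0$ with $\delta$. The same argument with $T=\cM$ and $g[X]=W_r^2(X,\cdot)$ bounds $\E\|G_m\|_\infty$.

\step{Step 3. Convergence.}
For fixed $V_1,\dots,V_l$, the vectors $(W_r^2(X_i,V_j))_{j\le l}$ form a bounded Bernoulli shift whose $L^2$-approximation errors are summable. Such a sequence satisfies the invariance principle with its long-run covariance \cite[Theorem A.1]{AHHR}. This identifies the finite-dimensional limits and gives asymptotic equicontinuity in $s$ on every finite net of $\cM$. With \eqref{E:equi}, we obtain asymptotic equicontinuity on the compact set $[0,1]\times\cM$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:variance}]
Both the empirical and the population Fr\'echet function attain their minimum in $\cM$. Hence $\sqrt m\,|\wh\V(\cX)-\V(\cX)|\le\|G_m\|_\infty$, which gives (1). The minimality of $\wh\mu_\cX$ yields
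\begin{equation}\label{E:basic}
 0\le\sqrt m\,\big(F_\cX(\wh\mu_\cX)-\V(\cX)\big)\le G_m(1,\bar\mu)-G_m(1,\wh\mu_\cX).
\end{equation}
So $F_\cX(\wh\mu_\cX)\to\V(\cX)$ in probability. As $F_\cX$ is continuous and $\cM$ is compact, $W_r(\wh\mu_\cX,\bar\mu)=o_\p(1)$. By \eqref{E:equi}, $\sup_s|G_m(s,\bar\mu)-G_m(s,\wh\mu_\cX)|=o_\p(1)$. Together with \eqref{E:basic}, this proves (2). Finally,
\[
 \min_{V\in\mu(\cX)}G_m(1,V)-o_\p(1)\le G_m(1,\wh\mu_\cX)\le\sqrt m\,\big(\wh\V(\cX)-\V(\cX)\big)\le\min_{V\in\mu(\cX)}G_m(1,V),
\]
and (3) follows from Proposition~\ref{P:fclt}. This last step is the usual argument for optimal values, cf.\ Shapiro \cite{Sh}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:test}]
\textit{Step 1. The difference process.}
Consider the split test. Put $m_0=\lfloor\lambda m\rfloor$, and let $m'$ and $n'$ be the remaining sample sizes. In all observations $\cX_{m_0+i}$, $i\ge1$, replace the innovations $(\eps_t)_{t\le m_0}$ by one independent copy. Treat the second sample in the same way. Since $\sum_i\theta_i<\infty$, this changes $\wh D$ by $O_\p(1/m+1/n)$ uniformly in $s$. We may thus assume that the remaining observations are independent of the estimated means.

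Every subsequence has a further subsequence along which $(\wh\mu_\cX,\wh\mu_\cY)$ converges in law to some $(U,V)$. By Theorem~\ref{T:variance}(2), this limit lies in $\mu(\cX)\times\mu(\cY)$, and $F_\cX(\wh\mu_\cX)-F_\cY(\wh\mu_\cY)=D+o_\p(m^{-1/2})$. Proposition~\ref{P:fclt} and the continuous mapping theorem give, in the uniform norm,
\begin{equation}\label{E:Dlimit}
 \sqrt{m'+n'}\,\big(\wh D(s)-sD\big)\Rightarrow\frac{G_\cX(s,U)}{\sqrt\tau}-\frac{G_\cY(s,V)}{\sqrt{1-\tau}}=:\sigma B(s),
\end{equation}
where $G_\cX$, $G_\cY$ and $(U,V)$ are independent. Here $\sigma^2=\Gamma_\cX(U,U)/\tau+\Gamma_\cY(V,V)/(1-\tau)>0$. Conditionally on $(U,V)$, the process $B$ is a standard Brownian motion.

If both means are unique, \eqref{E:replace} and Proposition~\ref{P:fclt} give \eqref{E:Dlimit} for the full-sample statistic, with $m'=m$, $n'=n$ and deterministic $U,V$.

\step{Step 2. The decision.}
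By \eqref{E:Dlimit}, $\wh D(1)^2\to D^2$ and $\wh S\to0$ in probability. This settles the cases $D^2\ne\Delta$. If $D^2=\Delta>0$, then jointly
\begin{align*}
 \sqrt{m'+n'}\,\big(\wh D(1)^2-\Delta\big)&\Rightarrow2D\sigma B(1),\\
 \sqrt{m'+n'}\,\big(\wh D(s)^2-s^2\wh D(1)^2\big)&\Rightarrow2D\sigma s\,\big(B(s)-sB(1)\big).
\end{align*}
Hence $(\wh D(1)^2-\Delta)/\wh S\Rightarrow\operatorname{sign}(D)\,\mathbb W$. The law of $\mathbb W$ is symmetric and continuous, because $B(1)$ is independent of the Brownian bridge. It does not depend on the subsequence, so the rejection probability tends to $\alpha$.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{L:local}
If two bars $u,v$ are paired in an optimal matching, then $\|u-v\|_\infty\le p(u)+p(v)$. Consequently,
\[
 |c(u)-c(v)|\le2\min\{p(u),p(v)\}\qquad\text{and}\qquad c(u)/3\le c(v)\le3c(u).
\]
\end{lemma}

\begin{proof}
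Sending both bars to the diagonal does not lower the cost, so $\|u-v\|_\infty^r\le p(u)^r+p(v)^r$. This gives the first inequality. Now subtract $|p(u)-p(v)|$ and use $p\le c$.
\end{proof}

\begin{lemma}\label{L:reweight}
Let $V\in\mu(\rho)$ have positive distance from the support of $\rho$. Let $\pi$ be the probability measure proportional to $W_r^{2-r}(X,V)\,\rho(\mathrm dX)$. Then $V$ minimizes $\int W_r^r(X,\cdot)\,\pi(\mathrm dX)$ over $\cD_r$. This remains true if competitors may contain bars with negative birth and positive death.
\end{lemma}

\begin{proof}
By concavity of $y\mapsto y^{2/r}$,
\[
 W_r^2(X,U)-W_r^2(X,V)\le\tfrac2r\,W_r^{2-r}(X,V)\big(W_r^r(X,U)-W_r^r(X,V)\big).
\]
The left-hand side has a nonnegative $\rho$-integral, which proves the first claim. Replacing a negative birth by $0$ increases neither the distance to a bar of $X$ nor the distance to the diagonal.
\end{proof}

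\begin{lemma}
There are $C_r,\kappa_r>0$ such that for all $p,q\ge0$,
\begin{equation}\label{E:elem}
 q^r-|q-p|^r\le C_r\,p\,q^{r-1}-\kappa_r\,p^r .
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa_r=(3^r-1)/4^r$. If $q\le p/4$, the left-hand side is at most $-\kappa_rp^r$. Otherwise it is at most $rpq^{r-1}$, and $p^r\le4^{r-1}pq^{r-1}$.
\end{proof}

\end{document}
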